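# The Price of Sharing Step Sizes in Gaussian Parametric Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sambharya and Stellato learn one step size schedule for an entire family of optimization problems. We determine how much this sharing can cost for unconstrained quadratic minimization with a fixed positive definite Hessian, a centered Gaussian linear term, and the origin as initial point. The benchmark is the best gradient-span method for each individual instance, a class that includes the conjugate gradient method and step sizes predicted by a neural network. After $K$ steps, the expected error of the best shared schedule is at most $K+1$ times that of the benchmark, in every dimension and for every covariance matrix. For every Hessian with at least $K+1$ distinct eigenvalues, some covariance attains this factor exactly. We also give the shared schedule $d\le K$ extra steps and find the worst ratio up to universal constants. For a fixed condition number $\kappa>1$, the number of extra steps needed to match the benchmark on every such family is $(\log K-\log\log K)/(2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1})+O(1)$. For Gaussians with nonzero mean, the ratio after $K$ steps is at most $16(K+1)$. For projected gradient descent with non-negativity constraints, it can be infinite.

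## 1 Introduction

We study the *parametric quadratic problem*
$$
\text{minimize}\quad f(z,x)=(1/2)z^TPz+x^Tz. \tag{1}
$$
The variable is $z\in\mathbf R^n$, the positive definite matrix $P$ is common to all instances, and the parameter $x\in\mathbf R^n$ is random. The solution is $z^\star(x)=-P^{-1}x$. Such families arise whenever one linear model is used repeatedly with new data, as in ridge regression with a fixed design. Gradient descent takes the form
$$
z^{k+1}(x)=z^k(x)-\theta^k\nabla f(z^k(x),x),\qquad z^0(x)=0. \tag{2}
$$

**Sharing step sizes.** The framework for learning algorithm hyperparameters (LAH) of Sambharya and Stellato [1] uses the same step sizes $\theta^0,\theta^1,\dots$ for every $x$. This choice keeps the number of weights small, and it distinguishes LAH from methods that adapt their hyperparameters to the instance, such as [2]. The theory in [1] is most complete for problem (1) with Gaussian $x$, where the best two or three shared steps are found in closed form. This is also the setting of the one experiment in [1] where LAH does not come first: on ridge regression, the conjugate gradient method is faster.

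**The price of sharing.** A gap to the conjugate gradient method has two possible sources. Training may miss the best shared schedule, or even the best shared schedule may be slow because it cannot react to $x$. Better training cannot remove the second source. We measure it by the ratio between the best expected error of a shared schedule and the best expected error of a method tuned to each instance, and we call this ratio the *price of sharing*.

For general distributions the price is infinite. If $x$ is a uniformly chosen eigenvector of $P$, one tuned step solves the problem, whereas a shared schedule needs a step for every distinct eigenvalue. We show that no Gaussian distribution behaves this way, however anisotropic or correlated it is.

**Contributions.** All results assume exact arithmetic, and the first three assume that $x$ is a centered Gaussian.

- We prove that no $K$-step gradient-span method for (1) improves on the expected error of the best shared schedule by more than a factor $K+1$. Retuning only $m$ of the step sizes gains at most a factor $m+1$ (Theorem 1).
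- We construct families that attain the factor $K+1$. We also construct a single ill-conditioned family on which, up to any prescribed horizon, the best shared error after $k$ steps is arbitrarily close to $1/(k+1)$ and the best tuned error is arbitrarily close to $1/(k+1)^2$ (Theorems 2 and 3).
- We determine the worst ratio up to universal constants when the shared schedule takes $d\le K$ additional steps. This gives the delay caused by sharing, up to an additive term that depends only on the condition number (Theorem 4).
- We extend the $O(K)$ bound to distributions that satisfy a small-ball condition, which include all Gaussians (Theorem 5). Two examples show that the exact constant needs a zero mean and that no such bound holds under constraints.

**Notation.** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $P$ lie in $[\mu,L]$, where $0<\mu<L$. We set $\kappa=L/\mu$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and note that $\log(1/\rho)\ge2/\sqrt\kappa$. The set $\mathcal P_K$ consists of the real polynomials $p$ of degree at most $K$ with $p(0)=1$. Gaussian vectors may have singular covariance. The symbol $g_0$ denotes a standard normal variable, and $\gamma$ is Euler's constant, so that $\mathbf E\log g_0^2=-\log(2e^\gamma)$. Products, quotients, and powers of vectors are entrywise.

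## 2 Related work

**Shared hyperparameters.** Young's Chebyshev step sizes [3] are optimal in the worst case over an interval of eigenvalues. LAH replaces this criterion with an average over instances, and later work learns shared momentum coefficients as well [4]. Pedregosa and Scieur [5] use orthogonal polynomials to derive average-case optimal methods for quadratics. Their optimality is among methods with predetermined coefficients, which leaves out the conjugate gradient method, although they observe nearly identical performance on Marchenko–Pastur problems. We compare the best predetermined method with all instance-dependent gradient-span methods.

**The conjugate gradient method.** The conjugate gradient method [6] selects the best polynomial for each instance. Agarwal, Goel, and Zhang [7, Theorem 15] show that gradient descent with instance-dependent step sizes can reproduce its output. For a fixed matrix and the *worst* right-hand side, Greenbaum [8] shows that it does no better than one fixed polynomial. Her argument reduces to $K+1$ eigenvalues, where explicit interpolation formulas are available; see also [9]. For large well-conditioned Wishart matrices, the iteration is almost deterministic [10].

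For an arbitrary fixed matrix and a random right-hand side, the usual device is to bound eigencomponents away from zero, as in the analysis of randomly started Krylov methods [11]. Applied to our question, it gives a factor of order $n^2$. We are not aware of an earlier bound on the price of sharing that is independent of the dimension, or of an earlier sharp bound.

**Lower bounds for predetermined schedules.** Velikanov and Yarotsky [12] limit the rates of predetermined methods under power-law spectral conditions. Jeong and Hong [13] prove that the silver rate is sharp for predetermined step sizes on smooth convex functions. In both works, the hard objective is chosen after the schedule. In our examples, the schedule is chosen with full knowledge of $P$ and of the distribution, and only the realization of $x$ is hidden from it.

**Gaussian inequalities and polynomial tools.** Our sharp constant uses an inequality that Ouimet and Greaves [14] establish in their proof of the Gaussian product inequality. Closely related identities appear in the solution of the polarization problem by Martínez and Ortega-Moreno [15], and a related distributional identity is due to Pillai and Meng [16]. We also use a form of the duality for orthogonal polynomials on a finite set [17, 18] and the Bernstein–Szegő construction [19]. None of these tools is ours. Our contribution is the comparison between shared and tuned schedules, the reduction that connects it to these tools, and the matching examples.

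## 3 Shared and instance-dependent schedules

This section defines the two errors that we compare.

**Performance metric.** We measure error by $(z-z^\star(x))^TM(z-z^\star(x))$, where $M$ is one of $I$, $P/2$, or $P^2$. These choices give the squared distance used for training in [1], the suboptimality used for evaluation in [1], and the squared gradient norm. Unless we specify $M$, each result holds for all three.

**Gradient-span methods.** A gradient-span method starts at zero and picks each iterate in the span of the preceding gradients. Its coefficients may depend on $P$, $x$, and even $z^\star(x)$. Momentum and line searches are allowed, while preconditioners and instance-dependent initial points are not. After $K$ steps, such a method satisfies $z^K(x)-z^\star(x)=-p(P)z^\star(x)$ for some $p\in\mathcal P_K$.

Write $P=Q\,\mathbf{diag}(\lambda)Q^T$ with $Q$ orthogonal, and let $y=Q^TM^{1/2}z^\star(x)$. The error of the polynomial $p$ is
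$$
e(p,x)=\sum_j y_j^2\,p(\lambda_j)^2=\sum_j w_jg_j^2\,p(\lambda_j)^2,\qquad w_j=\mathbf E\,y_j^2,\quad g_j=y_j/\sqrt{w_j}, \tag{3}
$$
where indices with $w_j=0$ are discarded. The map from $x$ to $y$ is linear and invertible, so we can specify a Gaussian family through the law of $y$.

**The two optimal errors.** We define
$$
S_K=\min_{p\in\mathcal P_K}\mathbf E\,e(p,x),\qquad a_K(x)=\min_{p\in\mathcal P_K}e(p,x),\qquad A_K=\mathbf E\,a_K(x).
$$
The price of sharing is $S_K/A_K$.

Both minima are attained by gradient descent (2) with step sizes in $[1/L,1/\mu]$. Indeed, any $p\in\mathcal P_K$ factors as $\prod_{k<K}(1-\theta^k\lambda)$ with complex $\theta^k$. Projecting $\theta^k$ onto the segment $[1/L,1/\mu]$ increases none of the numbers $|1-\theta^k\lambda_j|=\lambda_j|\theta^k-1/\lambda_j|$.

For $M=I$, the number $S_K$ is therefore the optimal value of the stochastic $K$-step lookahead problem of [1, Section 5.3], started from zero. For $M=P/2$, the number $a_K(x)$ is the suboptimality of the conjugate gradient method.

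## 4 A lower bound for instance-dependent methods

We state the main bound for an affine set of polynomials, so that it also covers methods with limited freedom to adapt.

**Theorem 1.** *Let $x$ be a centered Gaussian vector. Let $\mathcal F\subseteq\mathcal P_K$ be a fixed affine set of dimension $m$, and let $a(x)=\min_{p\in\mathcal F}e(p,x)$. Then*
$$
\mathbf E\,a(x)\ge\frac{S_K}{m+1},\qquad \exp\big(\mathbf E\log a(x)\big)\ge\frac{S_K}{2e^\gamma(m+1)}. \tag{4}
$$
*In particular, $A_K\le S_K\le(K+1)A_K$.*

Appendix A.1 contains the proof. The best shared polynomial is characterized by $m+1$ linear equations. This lets us write its error profile across the eigenvalues as a mixture of profiles that satisfy the same equations and have at most $m+1$ nonzero entries. On each such profile, the error of every competitor is at least a weighted harmonic mean of $m+1$ squared Gaussians.

The second inequality in (4) concerns the geometric mean, which is the statistic reported in the experiments of [1]. Two choices of $\mathcal F$ other than $\mathcal P_K$ are useful.

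- **Partial retuning.** Suppose that $K-m$ steps are shared and the other $m$ are predicted from $x$. Then $\mathcal F=p_0\mathcal P_m$ for a fixed $p_0$, and the gain over $S_K$ is at most $m+1$.
- **Portfolios.** Suppose that a classifier selects one of $N$ stored schedules. Their affine hull has dimension at most $N-1$, so the gain is at most $N$, however long the schedules are.

## 5 Examples that attain the bound

We first show that Theorem 1 is exact at each horizon, and then that one family can be nearly extremal at many horizons at once. For distinct positive nodes $\lambda_j$, we write
$$
\ell_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j} \tag{5}
$$
for the value at zero of the $j$-th Lagrange basis polynomial.

### 5.1 A fixed horizon

**Theorem 2.** *Let $K\ge1$.*

*(a) If $P$ has at least $K+1$ distinct eigenvalues, there is a centered Gaussian $x$ for which $S_K=1/(K+1)$ and $a_K(x)$ has the law of $g_0^2/(K+1)^2$. Both inequalities in (4) are then equalities for $\mathcal F=\mathcal P_K$.*

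*(b) Let $M=I$, $n=K+1$, and $x\sim\mathcal N(0,I)$. If the eigenvalues of $P$ are $\mu+(L-\mu)\sin^2(j\pi/(2K))$ for $j=0,\dots,K$, then*
$$
\frac{S_K}{A_K}=\frac{K^2}{K-1/2}>K+\frac12 .
$$

The proof is in Appendix A.2. By part (a), no assumption on the location of the eigenvalues can improve the factor, as long as $K+1$ of them are distinct. By part (b), even a standard normal parameter comes within $1/2$ of it, at every condition number.

### 5.2 Many horizons at once

**Theorem 3.** *Fix $n$. Let $\lambda_j=\Lambda^j$ and $y_j=\ell_jg_j$ for $j=1,\dots,n$, where the $g_j$ are independent standard normal variables. For every $k=0,\dots,n-1$,*
$$
\lim_{\Lambda\to\infty}S_k=\frac1{k+1},\qquad\lim_{\Lambda\to\infty}A_k=\frac1{(k+1)^2}.
$$

The proof is in Appendix A.3. Take $M=P/2$ and a large $\Lambda$. Throughout the first $n-1$ iterations, the conjugate gradient method then converges in expectation like $1/k^2$. No shared gradient-span method does better than order $1/k$, even if it uses momentum and is retrained for each $k$.

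## 6 Compensating with additional steps

We now convert the price of sharing into iterations. Let $\Gamma(K,d,\kappa)$ be the smallest constant such that
$$
S_{K+d}\le\Gamma(K,d,\kappa)\,A_K
$$
in every dimension, for every $P$ with spectrum in $[\mu,L]$, and for every centered Gaussian $x$. Theorems 1 and 2 give $\Gamma(K,0,\kappa)=K+1$. The *delay* $D(K,\kappa)$ is the least $d$ with $\Gamma(K,d,\kappa)\le1$.

**Theorem 4.** *For all $\kappa>1$, $K\ge1$, and $0\le d\le K$,*
$$
\frac1{144}\cdot\frac{(K+1)\rho^{2d}}{1+d/\sqrt\kappa}\ \le\ \Gamma(K,d,\kappa)\ \le\ 2000\cdot\frac{(K+1)\rho^{2d}}{1+d/\sqrt\kappa}. \tag{6}
$$
*Moreover, $D(K,\kappa)\le\lceil(\sqrt\kappa/4)\log(4K+4)\rceil$. For fixed $\kappa$ and $K\to\infty$,*
$$
D(K,\kappa)=\frac{\log K-\log\log K}{2\log(1/\rho)}+O(1), \tag{7}
$$
*where the implied constant depends only on $\kappa$.*

Appendix A.4 contains the proof; the constants in (6) are not optimized. In terms of expected error, tuning to the instance thus saves at most $O(\sqrt\kappa\log(K+1))$ iterations, and for fixed $\kappa$ a logarithmic saving does occur.

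Appending $d$ Chebyshev steps to the best $K$-step schedule gives the bound $4(K+1)\rho^{2d}$. Inequality (6) shows that optimizing all $K+d$ steps together improves this guarantee by a factor of order $1+d/\sqrt\kappa$, and by no more. This factor produces the term $\log\log K$ in (7).

## 7 Beyond centered Gaussians

The order $K$ in Theorem 1 only requires that no eigencomponent be small too often. The dependence between the components can be arbitrary.

**Theorem 5.** *Assume that $\mathbf E\|x\|_2^2<\infty$ and that the variables in (3) satisfy $\mathbf P(|g_j|\le t)\le\beta t$ for all $j$ and all $t>0$. Then*
$$
S_K\le3\pi\beta^2(K+1)A_K .
$$
*Every Gaussian $x$, with any mean, satisfies the assumption with $\beta^2=1+2/\pi$. Hence $S_K\le16(K+1)A_K$ for all Gaussians.*

The proof is in Appendix A.5. The following two examples mark the limits of our results.

**A nonzero mean changes the constant.** Let $K=1$, take two distinct eigenvalues, and set $y_j=\ell_jg_j$ with $g_1=(1+g_0)/\sqrt2$ and $g_2=(1-g_0)/\sqrt2$. Lemma 8 below gives $S_1=1/2$ and
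$$
a_1(x)=\frac{(1-g_0^2)^2}{4(1+g_0^2)},\qquad A_1=\frac12-\mathbf E\frac{g_0^2}{1+g_0^2}.
$$
By the Cauchy–Schwarz inequality, the last expectation strictly exceeds $(\mathbf Eg_0^2)^2/\mathbf E[g_0^2(1+g_0^2)]=1/4$. Thus $S_1/A_1>2=K+1$.

We do not know the sharp constant for nonzero means. If all methods start from the shared point $\mathbf E z^\star(x)$, a translation centers the family and Theorem 1 applies again.

**Constraints can make the price infinite.** Add the constraint $z\ge0$ to (1), use projected gradient descent, and let $M=I$. Let $P$ be diagonal with $2K$ distinct entries, and let $x=g_0(\mathbf 1_K,-\mathbf 1_K)$. Almost surely, exactly $K$ coordinates of the solution are positive. On such a coordinate, the relative error $\epsilon_j^k=1-z_j^k/z_j^\star$ obeys
$$
\epsilon_j^0=1,\qquad \epsilon_j^{k+1}=\min\{1,(1-\theta^k\lambda_j)\epsilon_j^k\}.
$$
The other coordinates stay at zero under positive steps. Taking the reciprocals of the $K$ relevant eigenvalues as step sizes therefore solves the instance exactly.

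Now choose $\delta\in(0,1)$ so that the $2K$ intervals $\{\theta:|1-\theta\lambda_j|<\delta\}$ are disjoint. A shared schedule of length $K$ misses one of them, say the $j$-th. Then $|\epsilon_j^K|\ge\delta^K$ whenever $z_j^\star>0$. Every shared schedule thus has mean square error at least $\delta^{2K}/(2L^2)$, while the tuned error is zero.

## A Proofs

The proofs rest on three lemmas. The first records consequences of the Laplace transform inequality of Ouimet and Greaves [14], which is (9) below. We include its change-of-variables proof only to keep the paper self-contained.

**Lemma 6.** *Let $g\in\mathbf R^m$ be a centered Gaussian vector with unit variances, and let $c_1,\dots,c_m>0$. Put $W=\sum_jc_j^2/g_j^2$ and $C=\sum_jc_j$. Then*
$$
\mathbf E\,W^{-1}\ge C^{-2},\qquad \mathbf E\log W\le\log(2e^\gamma C^2). \tag{8}
$$
*If the $g_j$ are independent, then $W^{-1}$ has the law of $g_0^2/C^2$.*

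*Proof.* We first show that
$$
\mathbf E\,e^{-W/2}\ge e^{-C},\quad\text{with equality if the }g_j\text{ are independent}. \tag{9}
$$
The integrand extends to a bounded continuous function of $g$. We may therefore assume that the covariance $R$ is positive definite.

Define $G(v)=v-R(c/v)$ for vectors $v$ with no zero entry. The equation $G(v)=\eta$ says that $v$ is a critical point of
$$
(1/2)(v-\eta)^TR^{-1}(v-\eta)-\sum_jc_j\log|v_j|.
$$
On each open orthant, this function is strictly convex and tends to infinity at the boundary and at infinity. Hence $G$ maps each of the $2^m$ open orthants bijectively onto $\mathbf R^m$.

For $T\subseteq\{1,\dots,m\}$, put $b_T(v)=\sqrt{\det R_{TT}}\prod_{j\in T}(\sqrt{c_j}/v_j)$, with $b_\emptyset=1$. Expansion in principal minors gives
$$
b(v)^Tb(v')=\det\big(I+R\,\mathbf{diag}(c/(vv'))\big).
$$
For $v=v'$, this is the Jacobian determinant of $G$, which is thus $\|b(v)\|_2^2>0$. If $v\ne v'$ and $G(v)=G(v')$, the matrix on the right annihilates $v-v'$, so $b(v)^Tb(v')=0$.

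The $2^m$ vectors $b(v)$ with $G(v)=\eta$ therefore form an orthogonal basis of $\mathbf R^{2^m}$, and $\sum_vb(v)b(v)^T/\|b(v)\|_2^2=I$. The entries $(\emptyset,\emptyset)$ and $(\{i\},\{j\})$ of this identity yield
$$
\sum_{G(v)=\eta}\frac1{\|b(v)\|_2^2}=1,\qquad \sum_{G(v)=\eta}\frac{\Delta(v)}{\|b(v)\|_2^2}=0,\qquad\text{where }\Delta(v)=\sum_{i\ne j}\frac{R_{ij}c_ic_j}{v_iv_j}. \tag{10}
$$
We also have $G(v)^TR^{-1}G(v)=v^TR^{-1}v-2C+\sum_jc_j^2/v_j^2+\Delta(v)$. Let $\varphi$ be the density of $g$. Changing variables on each orthant gives
$$
\mathbf E\,e^{-W/2}=e^{-C}\int\varphi(\eta)\sum_{G(v)=\eta}\frac{e^{\Delta(v)/2}}{\|b(v)\|_2^2}\,d\eta .
$$
By (10) and Jensen's inequality, the inner sum is at least one. It equals one if $R=I$. This proves (9).

Let $W_0=C^2/g_0^2$. Applying (9) with $\sqrt t\,c$ in place of $c$, and also in dimension one, gives
$$
\mathbf Ee^{-tW/2}\ge e^{-C\sqrt t}=\mathbf Ee^{-tW_0/2}\qquad\text{for all }t>0.
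$$
In the independent case the Laplace transforms agree, and so do the laws. In general, we use
$$
\frac1W=\frac12\int_0^\infty e^{-tW/2}\,dt,\qquad \log W=\int_0^\infty\frac{e^{-t/2}-e^{-tW/2}}t\,dt .
$$
For each value of $W$ the second integrand has constant sign, and $\mathbf E|\log W|<\infty$, so Fubini's theorem applies. We obtain $\mathbf EW^{-1}\ge\mathbf EW_0^{-1}$ and $\mathbf E\log W\le\mathbf E\log W_0$, which is (8). ∎

The second lemma removes the dependence on the dimension.

**Lemma 7.** *Assume that $\mathbf E\|x\|_2^2<\infty$. Let $\mathcal F$ be an affine set of polynomials of dimension $m$, and assume that $S=\min_{p\in\mathcal F}\mathbf E\,e(p,x)>0$. There are finitely many deterministic weights $\alpha_i>0$ with sum one, and deterministic probability vectors $u^i$ with at most $m+1$ nonzero entries each, that have the following property. If all $g_j$ are nonzero, and if the polynomials $p$ and $q_i$ satisfy $pq_i\in\mathcal F$ for every $i$, then*
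$$
e(p,x)\ge S\sum_i\alpha_i\Big(\sum_j\frac{u^i_j\,q_i(\lambda_j)^2}{g_j^2}\Big)^{-1}. \tag{11}
$$

*Proof.* Let $p^\star$ attain $S$, and let $\mathcal I=\{j:p^\star(\lambda_j)\ne0\}$. The normal equations state that $\sum_jw_jp^\star(\lambda_j)h(\lambda_j)=S$ for every $h\in\mathcal F$. Hence the vector with entries $u_j=w_jp^\star(\lambda_j)^2/S$ belongs to
$$
U=\Big\{v\in\mathbf R^{\mathcal I}_+:\ \sum_{j\in\mathcal I}v_j\frac{h(\lambda_j)}{p^\star(\lambda_j)}=1\ \text{ for all }h\in\mathcal F\Big\}.
$$
The choice $h=p^\star$ shows that $U$ consists of probability vectors. It suffices to impose the equations for $m+1$ polynomials that affinely span $\mathcal F$. Thus $U$ is a polytope whose vertices have at most $m+1$ nonzero entries.

Write $u=\sum_i\alpha_iu^i$ as a convex combination of vertices. By (3),
$$
e(p,x)\ge S\sum_i\alpha_i\sum_{j\in\mathcal I}u_j^i\,g_j^2\,\frac{p(\lambda_j)^2}{p^\star(\lambda_j)^2}.
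$$
Since $u^i\in U$ and $pq_i\in\mathcal F$, the Cauchy–Schwarz inequality gives
$$
1=\Big(\sum_{j\in\mathcal I}u_j^i\frac{p(\lambda_j)q_i(\lambda_j)}{p^\star(\lambda_j)}\Big)^2\le\Big(\sum_{j\in\mathcal I}u_j^i\,g_j^2\frac{p(\lambda_j)^2}{p^\star(\lambda_j)^2}\Big)\Big(\sum_{j\in\mathcal I}\frac{u_j^i\,q_i(\lambda_j)^2}{g_j^2}\Big).
$$
The last two displays imply (11). ∎

The third lemma is a form of the duality in [17, 18], and it lets us evaluate the examples. Write $\Phi_k(v)=\min_{p\in\mathcal P_k}\sum_jv_jp(\lambda_j)^2$, so that $S_k=\Phi_k(w)$ and $a_k(x)=\Phi_k(y^2)$.

**Lemma 8.** *Suppose that $n=K+d+1$ and that the $\lambda_j$ are distinct. For every vector $v$ with positive entries,*
$$
\Phi_K(v)\,\Phi_d(\ell^2/v)=1 .
$$
*In particular, $\Phi_{n-1}(v)=(\sum_j\ell_j^2/v_j)^{-1}$.*

*Proof.* For $p\in\mathcal P_K$ and $q\in\mathcal P_d$, interpolating $pq$ gives $\sum_j\ell_jp(\lambda_j)q(\lambda_j)=1$. By the Cauchy–Schwarz inequality, the product in the lemma is at least one.

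Conversely, let $p$ attain $\Phi_K(v)$ and put $c_j=v_jp(\lambda_j)/\Phi_K(v)$. The normal equations give $\sum_jc_jh(\lambda_j)=1$ for all $h\in\mathcal P_K$. These conditions amount to $K+1$ independent linear equations in $c$, so their solution set has dimension $d$. The vectors $(\ell_jq(\lambda_j))_j$ with $q\in\mathcal P_d$ are solutions. They form an affine set of dimension $d$, because $d<n$ and no $\ell_j$ vanishes. Hence $c_j=\ell_jq(\lambda_j)$ for some $q\in\mathcal P_d$, and
$$
\Phi_d(\ell^2/v)\le\sum_jc_j^2/v_j=1/\Phi_K(v).\qquad∎
$$

Finally, we need the barycentric weights of the Chebyshev points [20]. For $d\ge1$, let
$$
\tau_i=\mu+(L-\mu)\sin^2\frac{i\pi}{2d},\qquad i=0,\dots,d. \tag{12}
$$
The numbers $1/\prod_{l\ne i}|\tau_i-\tau_l|$ are proportional to $\delta_i$, where $\delta_0=\delta_d=1/2$ and $\delta_i=1$ otherwise. The values (5) for these nodes, which we denote by $\hat\ell_i$, therefore have sign $(-1)^i$ and absolute value proportional to $\delta_i/\tau_i$.

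### A.1 Proof of Theorem 1

We may assume that $S_K>0$. Apply Lemma 7 with every $q_i=1$, and note that $S\ge S_K$. Almost surely,
$$
a(x)\ge S_K\sum_i\frac{\alpha_i}{W_i},\qquad W_i=\sum_j\frac{u_j^i}{g_j^2},\qquad\Big(\sum_j\sqrt{u_j^i}\Big)^2\le m+1. \tag{13}
$$
The last inequality holds because $u^i$ is a probability vector with at most $m+1$ nonzero entries. Lemma 6 gives $\mathbf EW_i^{-1}\ge1/(m+1)$, which proves the first inequality in (4). Concavity of the logarithm and Lemma 6 give
$$
\mathbf E\log a(x)\ge\log S_K-\sum_i\alpha_i\,\mathbf E\log W_i\ge\log S_K-\log\big(2e^\gamma(m+1)\big),
$$
which is the second. The final claim follows from $\dim\mathcal P_K=K$ and the definitions of $A_K$ and $S_K$. ∎

### A.2 Proof of Theorem 2

**Part (a).** Select $K+1$ indices with distinct eigenvalues, and form (5) from these eigenvalues. On the selected indices, let $y_j=\ell_jg_j$ with independent standard normal $g_j$. Let $y_j=0$ elsewhere. Lemma 8 gives $S_K=1/(K+1)$ and $a_K(x)=(\sum_jg_j^{-2})^{-1}$. By Lemma 6, the latter has the law of $g_0^2/(K+1)^2$.

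**Part (b).** Here $y_j=g_j/\lambda_j$ with independent standard normal $g_j$. Lemmas 8 and 6 give
$$
S_K=\Big(\sum_j\ell_j^2\lambda_j^2\Big)^{-1},\qquad A_K=\Big(\sum_j|\ell_j|\lambda_j\Big)^{-2}.
$$
The eigenvalues are the nodes (12) with $d=K$, so $|\ell_j|\lambda_j$ is proportional to $\delta_j$. The claim follows from $\sum_j\delta_j=K$ and $\sum_j\delta_j^2=K-1/2$. ∎

### A.3 Proof of Theorem 3

Let $d=n-1-k$ and $\Lambda\ge2$. We claim that for each fixed positive vector $v$,
$$
\lim_{\Lambda\to\infty}\Phi_d(v)=v_1+\dots+v_{k+1}. \tag{14}
$$
The polynomial $\prod_{i>k+1}(1-\lambda/\lambda_i)$ vanishes at the $d$ largest eigenvalues and lies in $[0,1]$ at the others. Thus $\Phi_d(v)\le v_1+\dots+v_{k+1}$. In particular, the values $q(\lambda_i)$ of a minimizer $q$ stay bounded as $\Lambda$ grows.

Interpolate $q$ at zero and at the $d$ largest eigenvalues. For $j\le k+1$, this gives
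$$
q(\lambda_j)=\prod_{i>k+1}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)+\sum_{i>k+1}q(\lambda_i)\frac{\lambda_j}{\lambda_i}\prod_{l>k+1,\ l\ne i}\frac{\lambda_j-\lambda_l}{\lambda_i-\lambda_l}.
$$
Each ratio $\lambda_j/\lambda_i$ is at most $1/\Lambda$, and each factor in the last product has absolute value at most $2$. Hence $q(\lambda_j)\to1$, which proves (14).

Lemma 8 and (14) now give
$$
S_k=\frac1{\Phi_d(\mathbf 1_n)}\to\frac1{k+1},\qquad a_k(x)=\frac1{\Phi_d(g^{-2})}\to\Big(\sum_{j\le k+1}g_j^{-2}\Big)^{-1}\quad\text{almost surely}.
$$
Every factor in (5) has absolute value at most $2$, so $a_k(x)\le\|y\|_2^2\le4^n\|g\|_2^2$. Dominated convergence and Lemma 6 yield $A_k\to1/(k+1)^2$. ∎

### A.4 Proof of Theorem 4

Theorems 1 and 2 cover $d=0$, so let $d\ge1$ and put $s=d/\sqrt\kappa$. We parametrize the spectral variable by
$$
\lambda=\frac{L+\mu}2-\frac{L-\mu}4\big(\zeta+\zeta^{-1}\big). \tag{15}
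$$
The point $\zeta=\rho$ gives $\lambda=0$, and the point $\zeta=e^{\mathrm it}$ gives $\lambda(t)=\mu+(L-\mu)\sin^2(t/2)$. In this proof, integrals and convolutions use the uniform probability measure on the circle. The Poisson kernel at $\rho$ is
$$
\omega(t)=\sum_{k\in\mathbf Z}\rho^{|k|}e^{\mathrm ikt}=\frac{1-\rho^2}{|e^{\mathrm it}-\rho|^2}=\frac{\sqrt\kappa\,\mu}{\lambda(t)}\le\sqrt\kappa . \tag{16}
$$
Let $T(\lambda)=(\zeta^d+\zeta^{-d})/2$ be the Chebyshev polynomial of degree $d$ for $[\mu,L]$. It satisfies $|T|\le1$ on $[\mu,L]$, $T(\tau_i)=(-1)^i$, and $\rho^{-d}/2\le T(0)\le\rho^{-d}$.

**Estimates for the Chebyshev nodes.** Put $b_i=\delta_i\mu/\tau_i$, $B=\sum_ib_i$, and $Z=\sum_ib_i^{2/3}$. Interpolating $T$ gives $\sum_i|\hat\ell_i|=T(0)$, and therefore
$$
|\hat\ell_i|\le\rho^{-d}\,b_i/B. \tag{17}
$$
We have $B\ge b_0=1/2$. By (16), we also have
$$
B=\frac1{2\sqrt\kappa}\sum_{i=0}^{2d-1}\omega(i\pi/d)=s\sum_{k\in\mathbf Z}\rho^{2d|k|}\ge s .
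$$
Since $\sin(i\pi/(2d))\ge i/d$, we get $b_i\le\min\{1,s^2/i^2\}$ for $i\ge1$. Comparing the sum with an integral gives $Z\le1+4s\le6B$. Hence
$$
Z^3/B^2\le36(1+4s)\le144(1+s). \tag{18}
$$

**Construction for the lower bound.** Let $\nu_i=b_i^{2/3}/Z$. Since $\sum_i\lceil(K+1)\nu_i\rceil\le K+d+1$, there are integers $m_i\ge(K+1)\nu_i$ whose sum is $n=K+d+1$.

Fix $\epsilon>0$. For each $i$, place a cluster of $m_i$ distinct eigenvalues in $[\mu,L]$ near $\tau_i$. Take the clusters disjoint and so narrow that every selection of one eigenvalue per cluster has values (5) whose squares are at most $(1+\epsilon)\hat\ell_i^2$.

For $j$ in cluster $i$, set $u_j=\nu_i/m_i$. Let $y_j=\ell_jg_j/\sqrt{u_j}$, where $\ell$ is formed from all $n$ eigenvalues and the $g_j$ are independent standard normal variables. Since $\sum_ju_j=1$, Lemma 8 gives
$$
S_{K+d}=1,\qquad a_K(x)=1/\Phi_d(u/g^2).
$$

Let $V_i$ be the sum of $u_j/g_j^2$ over cluster $i$. Given $q\in\mathcal P_d$, let $\tilde\tau_i$ be an eigenvalue in cluster $i$ at which $|q|$ is smallest. Interpolation at these $d+1$ points and the Cauchy–Schwarz inequality give
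$$
1=q(0)^2\le(1+\epsilon)\Big(\sum_i\frac{\hat\ell_i^2}{V_i}\Big)\sum_iV_i\,q(\tilde\tau_i)^2\le(1+\epsilon)\Big(\sum_i\frac{\hat\ell_i^2}{V_i}\Big)\sum_j\frac{u_j\,q(\lambda_j)^2}{g_j^2}.
$$
Minimizing over $q$ shows that $a_K(x)\le(1+\epsilon)\sum_i\hat\ell_i^2/V_i$. By Lemma 6,
$$
\mathbf EV_i^{-1}=\frac1{m_i\nu_i}\le\frac1{(K+1)\nu_i^2}.
$$
Together with (17) and (18), this gives
$$
A_K\le\frac{(1+\epsilon)\rho^{-2d}}{(K+1)B^2}\sum_i\frac{b_i^2}{\nu_i^2}=\frac{(1+\epsilon)\rho^{-2d}Z^3}{(K+1)B^2}\le\frac{144(1+\epsilon)(1+s)}{(K+1)\rho^{2d}} .
$$
Letting $\epsilon\to0$ proves the lower bound in (6).

**The upper bound for $s\le1$.** Multiply the best shared polynomial of degree $K$ by $T/T(0)$. This gives $S_{K+d}\le4\rho^{2d}S_K$, so Theorem 1 yields
$$
\Gamma(K,d,\kappa)\le4(K+1)\rho^{2d}\qquad\text{for every }d. \tag{19}
$$
This proves the upper bound in (6) when $s\le1$. Since $\log(1/\rho)\ge2/\sqrt\kappa$, it also proves the explicit bound on $D(K,\kappa)$.

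**Reduction of the upper bound for $s\ge1$.** Let $N=K+d+1$, and let $u$ be a probability vector with at most $N$ nonzero entries. We will construct $q\in\mathcal P_d$, depending on $g$, such that
$$
\mathbf E\Big(\sum_j\frac{u_j\,q(\lambda_j)^2}{g_j^2}\Big)^{-1}\ge\frac{s\,\rho^{-2d}}{460N}. \tag{20}
$$
Assume this for the moment. If $S_{K+d}>0$, apply Lemma 7 with $\mathcal F=\mathcal P_{K+d}$, with $p$ attaining $a_K(x)$, and with $q_i$ constructed from $u^i$. Taking expectations gives $\Gamma(K,d,\kappa)\le460N\rho^{2d}/s$. For $d\le K$ and $s\ge1$, we have $N/s\le4(K+1)/(1+s)$, and the upper bound in (6) follows.

**Smoothing the weights.** Let $F$ be the Fejér kernel of degree $\lfloor d/2\rfloor$. It is even and non-negative, and $\int F=1$. With $r=\lfloor d/2\rfloor+1$, Parseval's identity gives $\int F^2=(2r^2+1)/(3r)\ge d/3$.

Set $J=(1+F)^2/\int(1+F)^2$. This is a positive, even trigonometric polynomial of degree at most $d$, with $\int J=1$ and $\int\sqrt J\le\sqrt{12/d}$. Write $\lambda_j=\lambda(t_j)$, and define
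$$
J_j(t)=\frac{J(t-t_j)+J(t+t_j)}2,\qquad V(t)=\sum_j\frac{u_jJ_j(t)}{g_j^2},\qquad\bar\omega=J*\omega,\qquad\Omega=J*(\bar\omega/V).
$$
Then $\int\sqrt{J_j}\le\sqrt{24/d}$, $\int\bar\omega=1$, and $0<\bar\omega\le\sqrt\kappa$. The function $\Omega$ is a positive, even trigonometric polynomial of degree at most $d$. Because $\bar\omega/V$ is even, $\Omega(t_j)=\int J_j\bar\omega/V$. Therefore
$$
\sum_j\frac{u_j\,\Omega(t_j)}{g_j^2}=\int\bar\omega=1. \tag{21}
$$

**Constructing the polynomial.** By the Fejér–Riesz theorem [19], $\Omega(t)=|h(e^{\mathrm it})|^2$ for a real polynomial $h$ of degree at most $d$ with no zeros in the closed unit disc. The Poisson formula for the harmonic function $\log|h|^2$, followed by Jensen's inequality, gives
$$
\log h(\rho)^2=\int\omega\log\Omega\ \ge\int\omega\,\big(J*\log(\bar\omega/V)\big)=-Y,\qquad\text{where }Y=\int\bar\omega\log(V/\bar\omega).
$$
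Define $\tilde q=(\zeta^{-d}h(\zeta)+\zeta^dh(1/\zeta))/2$. This expression is invariant under $\zeta\mapsto1/\zeta$. By (15), it is therefore a real polynomial in $\lambda$ of degree at most $d$. On the unit circle it equals the real part of $\zeta^{-d}h(\zeta)$, so $\tilde q(\lambda_j)^2\le\Omega(t_j)$.

The function $\zeta^dh(1/\zeta)/h(\zeta)$ is analytic on the closed unit disc and has modulus one on its boundary. Hence $|\rho^dh(1/\rho)|\le|h(\rho)|$. Evaluating $\tilde q$ at $\lambda=0$, that is, at $\zeta=\rho$, we obtain
$$
|\tilde q(0)|\ge\tfrac12(\rho^{-d}-1)|h(\rho)|\ge\tfrac12(1-e^{-2})\rho^{-d}|h(\rho)| .
$$
The last step uses $\rho^d\le e^{-2s}\le e^{-2}$. Let $q=\tilde q/\tilde q(0)$. By (21),
$$
\Big(\sum_j\frac{u_j\,q(\lambda_j)^2}{g_j^2}\Big)^{-1}\ge\tilde q(0)^2\ge\tfrac14(1-e^{-2})^2\rho^{-2d}e^{-Y}. \tag{22}
$$

**Taking expectations.** Put $C(t)=\sum_j\sqrt{u_jJ_j(t)}$. Since $\sum_j\sqrt{u_j}\le\sqrt N$, we have $\int C\le\sqrt{24N/d}$. For each $t$, Lemma 6 gives $\mathbf E\log V(t)\le\log(2e^\gamma C(t)^2)$. The functions $J_j$ are bounded above and away from zero, so we may exchange expectation and integration. Jensen's inequality for the density $\bar\omega$ then gives
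$$
\mathbf EY\le\log(2e^\gamma)+2\int\bar\omega\log\frac{C}{\sqrt{\bar\omega}}\le\log(2e^\gamma)+2\log\int\sqrt{\bar\omega}\,C\le\log\frac{48e^\gamma N}{s}.
$$
Now take expectations in (22) and use $\mathbf Ee^{-Y}\ge e^{-\mathbf EY}$. Since $192e^\gamma/(1-e^{-2})^2<460$, we obtain (20).

**The delay.** Fix $\kappa$ and let $d_0=(\log K-\log\log K)/(2\log(1/\rho))$. Consider integers $d=d_0+t$ with $t$ in a bounded set. For large $K$ they satisfy $0\le d\le K$, and
$$
\frac{(K+1)\rho^{2d}}{1+d/\sqrt\kappa}=\big(2\sqrt\kappa\log(1/\rho)+o(1)\big)\rho^{2t}.
$$
By (6), there is a constant $t_0$, depending only on $\kappa$, such that for all large $K$ we have $\Gamma<1$ at $d=\lceil d_0+t_0\rceil$ and $\Gamma>1$ at $d=\lfloor d_0-t_0\rfloor$. Since $\Gamma$ is non-increasing in $d$, equation (7) follows. ∎

### A.5 Proof of Theorem 5

**The general bound.** The assumption implies that all $g_j$ are nonzero almost surely, so (13) holds with $m=K$. It therefore suffices to prove $\mathbf EW^{-1}\ge1/(3\pi\beta^2C^2)$, where $W=\sum_jc_j^2/g_j^2$, $C=\sum_jc_j$, and the $c_j$ are positive.

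For $c>0$, the function $h(t)=1-e^{-c^2/(2t^2)}$ decreases to zero on $(0,\infty)$. Hence
$$
\mathbf E\,h(|g_j|)=\int_0^\infty-h'(t)\,\mathbf P(|g_j|\le t)\,dt\le\beta\int_0^\infty h(t)\,dt=\beta c\sqrt{\pi/2}.
$$
For numbers $h_j\in[0,1]$, we have $\prod_j(1-h_j)\ge1-\sum_jh_j$. It follows that $\mathbf Ee^{-t^2W/2}\ge1-bt$, where $b=\beta C\sqrt{\pi/2}$. Therefore
$$
\mathbf EW^{-1}=\int_0^\infty t\,\mathbf Ee^{-t^2W/2}\,dt\ge\int_0^{1/b}t(1-bt)\,dt=\frac1{6b^2}=\frac1{3\pi\beta^2C^2}.
$$

**Gaussian parameters.** Up to sign, $g_j$ has the law of $\bar g+\sigma g_0$, where $\bar g,\sigma\ge0$ and $\bar g^2+\sigma^2=1$. Put $\psi(t)=\mathbf P(|g_j|\le t)$. Bounding the density by its maximum gives $\sigma\psi(t)\le t\sqrt{2/\pi}$.

We also have $\bar g\,\psi(t)\le t$. This is immediate if $\sigma=0$ or $t\ge\bar g$. If $\bar g/2\le t<\bar g$, it follows from $\psi(t)\le1/2$. If $t<\bar g/2$, it follows because the density on $[-t,t]$ is at most
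$$
\sup_{\sigma>0}\frac{e^{-\bar g^2/(8\sigma^2)}}{\sigma\sqrt{2\pi}}=\frac2{\bar g\sqrt{2\pi e}}<\frac1{2\bar g}.
$$
Squaring and adding the two estimates gives $\psi(t)^2\le(1+2/\pi)t^2$. Finally, $3\pi(1+2/\pi)=3\pi+6<16$. ∎
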